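# Most-General Fitting CQs Generalize Only for Zigzag-Shaped Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitting algorithm for conjunctive queries (CQs) that returns a most-general fitting CQ whenever there is one cannot be a sample-efficient PAC learning algorithm. The known proof uses larger and larger target queries. In this note, we ask what happens when the target is fixed, and we give the answer for every CQ with distinct answer variables, over every schema. Targets fall into three classes that can be recognized in polynomial time. In the first, both weakly and strongly most-general fittings can be made to generalize from a sample whose size does not depend on the size of the examples. In the second, this remains true for strongly most-general fittings, while weakly most-general fittings need exponentially many examples. In the third, which already contains queries with three atoms, both need exponentially many examples. The proofs use Stallings foldings and an exponentially large family of trees with homomorphism duals of polynomial size.

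## 1 Introduction

In query-by-example, a user who has a query in mind labels some data examples, and a *fitting algorithm* proposes a query that agrees with the labels. Usually many CQs fit. Among them, the most-specific and most-general ones stand out because they delimit all the others [3]. One would also like the proposed query to be correct on most unseen examples, which is made precise by PAC learning [12].

Ten Cate, Funk, Jung and Lutz [5], extending their results on tree-shaped queries [4], showed that no algorithm that insists on most-specific or on most-general fitting CQs is a sample-efficient PAC learning algorithm. Their two proofs differ in one respect. Most-specific fittings fail on the single target $q(x) \text{ :- } A(x)$. Most-general fittings are shown to need about $2^n$ examples on a target with $3n$ atoms. This leaves open whether most-general fittings generalize well on each individual target, and in particular on the short queries that users tend to have in mind.

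We therefore ask for which fixed targets most-general fittings generalize. To state the answer, *fold* the target by repeatedly merging two atoms that have the same relation symbol and agree in some position. In each connected component, count the answer variables and the joins that remain distinct after folding. Roughly, the target is *simple* if the folding is acyclic and every count is at most one, *tame* if the folding is acyclic and the largest count is two, and *wild* otherwise. Definition 2 adds one condition for relations of arity at least three. Up to equivalence, a tame component is a zigzag with an answer variable or an extra atom at each end. The query
$$q(x) \text{ :- } R(x,y), A(y), B(y),$$
which is the first member of the sequence of targets in [5], is already wild.

The closest structural results concern oriented trees. Those of height at most 3 form a chain in the homomorphism order, while intervals at height 4 and above are universal [9]. For Boolean CQs over one binary relation, our border between tame and wild is the same. For lower bounds, however, a rich homomorphism order is not enough. We follow [5] in using homomorphism duals as negative examples, and these must be small. Duals of paths can have exponential size [10]. Small duals are known for oriented trees of height at most 3 [8], and for labeled paths relative to a labeled path [5], whose length must grow with the family. We need exponentially many small duals relative to one fixed structure.

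Writing $s$ for the size of the examples, we prove the following:

1. On simple and tame targets, strongly most-general fittings generalize from a number of examples that is independent of $s$. On every wild target, they need $2^{s^{\Omega(1)}}$ examples.
2. On simple targets, suitably chosen weakly most-general fittings generalize from a number of examples that is independent of $s$. On every tame or wild target, they need $2^{s^{\Omega(1)}}$ examples, however they are chosen.

The lower bound for wild targets uses only the relation symbols of the target. The one for tame targets uses one additional binary symbol.

## 2 Preliminaries

A *schema* is a finite set of relation symbols of positive arity, and an *instance* is a finite set of facts. A *data example* $e=(I,\mathbf a)$ consists of an instance and a tuple $\mathbf a=a_1,\dots,a_k$ of values that occur in it. A CQ $q(x_1,\dots,x_k)$ is a conjunction of atoms without constants in which every answer variable $x_j$ occurs. For $k=0$, the conjunction may be empty. Reading atoms as facts gives the canonical example $e_q=(I_q,\mathbf x)$.

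Homomorphisms between examples must preserve the distinguished tuple. The CQ $q$ *accepts* $e$ if $e_q\to e$. We call $q'$ a *generalization* of $q$ if $q\subseteq q'$, which is equivalent to $e_{q'}\to e_q$. Throughout, **targets have pairwise distinct answer variables**, and hence so do their generalizations. The direct product is written $\times$.

An *attribute* is a pair $(R,p)$ with $p$ a position of $R$. It is *unary* if $R$ is. A value *has* the attribute $(R,p)$ if it occurs at position $p$ of an $R$-fact. The *incidence graph* of an instance has the values and facts as nodes, and one edge for each occurrence of a value in a fact, labeled with the attribute. The terms *connected*, *component* and *tree* refer to this multigraph. To *attach* an attribute to a value is to add a fact that has the value at that attribute and distinct fresh values elsewhere. A homomorphism is *onto* if it hits every fact.

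### 2.1 PAC Learning

For a distribution $P$ on examples, the *error* of $q$ relative to a target $q_T$ is the probability that exactly one of the two accepts an example drawn from $P$. A CQ *fits* a collection of labeled examples if it accepts the positive ones and rejects the negative ones. A *fitting algorithm* returns a fitting CQ whenever there is one.

**Definition 1.** Let $\mathbf A$ be a fitting algorithm and $q_T$ a target over a schema $\mathcal S$. Let $m(\epsilon,\delta,s)$ be the least $m$ with the following property. For every distribution on examples over $\mathcal S$ with at most $s$ facts and every $m'\ge m$, on $m'$ independent examples labeled by $q_T$, the output of $\mathbf A$ has error at most $\epsilon$ with probability at least $1-\delta$. The *sample size of $\mathbf A$ on $q_T$ over $\mathcal S$* is

- *bounded* if there is a $C$ with $m(\epsilon,\delta,s)\le \frac{C}{\epsilon}\log\frac1{\epsilon\delta}$ for all $s$ and all $\epsilon,\delta\le\frac12$;
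- *exponential* if there are $\epsilon,c>0$ with $m(\epsilon,\frac12,s)\ge 2^{s^c}$ for all large $s$.

By [1], the sample size is bounded if the target and all possible outputs lie in a class of finite VC dimension.

### 2.2 Extremal Fittings

A fitting CQ $q$ is *strongly most-general* if $q'\subseteq q$ for every fitting CQ $q'$. It is *weakly most-general* if no fitting CQ is strictly more general. A strongly most-general fitting CQ is, up to equivalence, the only weakly most-general one.

We call a fitting algorithm *strongly* (*weakly*) *most-general* if it returns a fitting CQ of that kind whenever one exists. For both kinds, it is decidable whether such a CQ exists and whether a given CQ is one [3].

### 2.3 Foldings

An instance is *folded* if no value has the same attribute in two different facts. Equivalently, the edges at each node of its incidence graph have distinct labels. The *folding* $I^{\mathsf f}$ of $I$ is obtained by repeatedly taking two facts that violate this condition and identifying their values position by position. Every homomorphism from $I$ to a folded instance factors through $I\to I^{\mathsf f}$, so the result is unique up to isomorphism. This operation is due to Stallings [11], and the next lemma collects standard consequences.

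**Lemma 1.** *Let $I$ be a connected instance and $G$ a folded tree.*

- *(a) Two homomorphisms $I\to G$ that agree on one value are equal.*
- *(b) Every homomorphism $I^{\mathsf f}\to G$ is an embedding.*
- *(c) If a homomorphism $I\to G$ is onto, then it is the only one, and $I^{\mathsf f}\cong G$.*
- *(d) If $I$ is a tree, every component of $I\times G$ is the graph of a homomorphism from a subtree of $I$ to $G$.*
- *(e) Let $Y$ be a component of $I\times G$ such that, for all values $(v,u)$ of $Y$, every attribute of $v$ is an attribute of $u$. Then the projection $Y\to I$ is an isomorphism.*

*Proof.* For (a), follow the edge labels from the common value.

A homomorphism that is injective on the edges at each node sends non-backtracking walks to non-backtracking walks. If it goes from a connected instance to a tree, it is therefore an embedding. This gives (b), and also (d) when applied to the projection to $I$.

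In (c), part (b) gives $I^{\mathsf f}\cong G$, and a second homomorphism would yield a nontrivial automorphism of $G$. An automorphism preserves the center of the incidence tree and cannot exchange a value with a fact. Hence it fixes a value, and by (a) it is trivial.

In (e), the projection is a covering of incidence graphs. A path in $Y$ from $(v,u)$ to $(v,u')$ projects to a closed walk $\gamma$ at $v$. Lifting $\gamma$ permutes the finitely many values above $v$, so some power $\gamma^m$ lifts to a closed walk, which projects to a closed walk in the tree $G$. Read the labels along a walk as an element of the free group on the attributes, using inverses when going from a fact to a value. Then $\gamma^m$ has trivial label, and since free groups are torsion-free, so has $\gamma$. A walk with trivial label in a folded instance is closed. Thus $u=u'$, and the covering has one sheet. ∎

Let $K$ be a component of a CQ such that $K$ has a non-unary atom and $K^{\mathsf f}$ is a tree. The *class* of an atom is its image in $K^{\mathsf f}$. A *join* of $K$ is an unordered pair of distinct facts of $K^{\mathsf f}$, not both unary, that are the classes of two atoms sharing a variable in $K$. The *landmarks* of $K$ are its joins and its answer variables. A fact $f$ of $K^{\mathsf f}$ *carries* the joins that contain it and the answer variables that occur in an atom of class $f$.

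**Definition 2.** A component $K$ of a CQ with distinct answer variables is

- *simple* if all its atoms are unary, or if $K^{\mathsf f}$ is a tree and $K$ has at most one landmark;
- *tame* if $K^{\mathsf f}$ is a tree, $K$ has exactly two landmarks, and no fact of arity at least 3 carries both;
- *wild* otherwise.

The CQ is *simple* if all its components are simple, *wild* if some component is wild, and *tame* otherwise.

These conditions can be checked in polynomial time. For example, the Boolean directed paths with two, three and four edges are simple, tame and wild, respectively. The Boolean query $R(x,y),A(x),B(y)$ is tame, whereas $U(x,y,z),A(x),B(y)$ is wild.

Generalizations of simple CQs are simple, and generalizations of tame CQs are simple or tame. Indeed, by Lemma 1(b), a homomorphism from a component $K'$ to a non-wild component $K$ embeds $K'^{\mathsf f}$ into $K^{\mathsf f}$. It thus maps landmarks injectively to landmarks and preserves carrying.

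## 3 Simple and Tame Targets Admit Sample-Efficient PAC Learning

We show that a tame component only asks whether two things are within a certain distance. Say that a component $K$ accepts $(I,\mathbf a)$ if some homomorphism $K\to I$ sends each $x_j$ in $K$ to $a_j$. Containment and equivalence of components are defined accordingly.

**Lemma 2.** *Fix a schema and an arity $k$. Up to equivalence,*

- *(a) there are finitely many simple components, and hence finitely many simple CQs;*
- *(b) the tame components are covered by finitely many chains under containment;*
- *(c) every tame CQ has a tame generalization that is strictly more general.*

*Proof.* There are finitely many components with only unary atoms. In any other component $K$, each variable occurs in a non-unary atom. The joins therefore form a connected graph on the facts of $K^{\mathsf f}$, which stays connected when the unary facts are removed.

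If $K$ is simple, then $K^{\mathsf f}$ has one or two facts. Some atom of $K$, or some pair of atoms that share a variable, is a copy of $K^{\mathsf f}$ and contains the answer variable if there is one. So $K$ is equivalent to $K^{\mathsf f}$, which proves (a).

Let $K$ be tame, with landmarks $\lambda_1,\lambda_2$. Some non-unary fact $f$ carries both. If there is an answer variable, take the class of a non-unary atom that contains it. Otherwise the two joins form a path on three facts, and the middle one is non-unary by the connectivity just noted. By tameness, $f$ is binary. The atoms of class $f$ thus form a bipartite graph $\Gamma$ with all edges directed from one side to the other.

If $\lambda_i$ is an answer variable, let $X_i=\{\lambda_i\}$. If $\lambda_i$ is a join $\{f,f_i\}$, let $X_i$ be the set of vertices of $\Gamma$ that occur in an atom of class $f_i$. Each $X_i$ lies on one side of $\Gamma$. Atoms of classes $f_1$ and $f_2$ can share a variable only if both are unary, and that variable is then in $X_1\cap X_2$. As $K$ is connected, it follows that $X_1$ and $X_2$ have finite distance $d$ in $\Gamma$.

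Let $K_d$ be the zigzag of $d$ atoms of class $f$ from the side of $X_1$ to the side of $X_2$, whose $i$-th end is the answer variable $\lambda_i$ or has an atom of class $f_i$ attached. For $d=0$, let $K_0=K^{\mathsf f}$. Clearly $K_d\to K$.

Conversely, $K\to K_d$. For $d=0$ use the folding. For $d\ge1$, send the vertices of $\Gamma$ at distance $j\le d$ from $X_1$ to vertex $j$ of the zigzag. Send every other vertex of $\Gamma$ to whichever of the vertices $d-1$ and $d$ is on its side. This maps $X_i$ to the $i$-th end, and so it extends to the atoms of class $f_i$.

Now $K_{d+2}\to K_d$, and apart from $d$ there are finitely many choices in the description of $K_d$. This proves (b).

For (c), let $K$ be a tame component of $q$. For $t=d+2,d+4,\dots$, let $q_t$ consist of $K_t$ and, attached to each answer variable outside $K$, one attribute that it has in $q$. Each $q_t$ is a tame generalization of $q$. A homomorphism $e_{q_t}\to e_{q_{t'}}$ must send $K_t$ to the only tame component $K_{t'}$. By Lemma 1(c), it preserves classes and hence the two ends, so $t\ge t'$. The $q_t$ are thus pairwise inequivalent, and one of them is not equivalent to $q$. ∎

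**Theorem 1.** *There is a strongly most-general fitting algorithm with bounded sample size on all simple and tame targets, and a weakly most-general fitting algorithm with bounded sample size on all simple targets. Both statements hold over every schema.*

*Proof.* When no fitting CQ of the required kind exists, both algorithms return a fitting CQ with the fewest atoms. For a fixed target and schema, this accounts for finitely many outputs.

A strongly most-general fitting CQ is a generalization of the target, so it is simple or tame. Suppose that such CQs shatter a set of $d$ examples. For each of these examples, some CQ rejects it and accepts the others, and then so does one of its components. These $d$ components are pairwise incomparable, so Lemma 2 bounds $d$. The VC dimension is therefore finite.

For the second statement, return a weakly most-general fitting CQ with the fewest atoms. A simple target has finitely many generalizations up to equivalence, and a maximal one among those that fit is weakly most-general. Hence the output has bounded size, and there are finitely many possible outputs. ∎

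## 4 Wild Targets Preclude Sample-Efficient PAC Learning

Throughout this section, $q_T$ is a fixed wild target, $J=I_{q_T}$, and $N$ is the number of its variables. All constants and polynomials may depend on $q_T$. We first identify trees with small duals, and then find exponentially many of them that map to $J$.

A *pattern* is a tree in which some values are *marked* with answer variables. Several values may have the same mark. A *match* of the pattern in $(I,\mathbf a)$ is a homomorphism to $I$ that sends the values marked $x_j$ to $a_j$. The pattern *holds* if it has a match, and *fails* otherwise.

Regard a mark $x_j$ as a unary fact $C_j$, and root the pattern at some value. The *branch* of a fact consists of that fact and everything below it, with its parent value distinguished. The pattern has *width* at most $c$ if, for some root, the branches can be partitioned into $c$ chains under homomorphism. The next lemma uses the usual construction of a dual from sets of subtrees (see [6, 7]), keeping only the sets that are needed.

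**Lemma 3.** *Fix $c$. For every pattern $T$ of width at most $c$, there is a set $\mathcal D(T)$ of examples that map to $e_{q_T}$, of total size polynomial in $|T|$, such that for all $e\to e_{q_T}$, the pattern $T$ fails in $e$ if and only if $e$ maps to a member of $\mathcal D(T)$.*

*Proof.* Order each chain so that earlier branches map to later ones. We define an instance $D$. Its values are the sets of facts of $T$ that meet each chain in an initial segment and omit some child of the root. There are at most $(|T|+1)^c$ such sets. For each symbol $R$, including the $C_j$, put $R(X_1,\dots,X_r)$ into $D$ if every fact $\alpha=R(z_1,\dots,z_r)$ of $T$, with parent $z_p$ say, satisfies the following:

> if $X_i$ contains all children of $z_i$ for every $i\neq p$, then $\alpha\in X_p$.

If $g\colon T\to D$ were a homomorphism, induction from the leaves would show that $g(z)$ contains all children of $z$. This is impossible at the root. On the other hand, suppose that $T$ fails in $e$, and add the facts $C_j(a_j)$ to $e$. Sending each value $a$ to the set of facts whose branch maps to $a$ is then a homomorphism to $D$.

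Let $\mathcal D(T)$ consist of those products $(D,X_1,\dots,X_k)\times e_{q_T}$ that are data examples and have $C_j(X_j)\in D$ for all $j$. By the two observations, this set is as required. ∎

Next we locate the part of $J$ that makes the target wild. A *guide* is a folded tree $F$ with one or two facts, not all unary. A *zone* for $F$ is a component $Z$ of $J\times F$ that projects onto $F$. If $F$ has one fact, we call $Z$ a *block*. The *level* of a value $(v,u)$ is $u$. A zone has two kinds of *ports*:

- a *terminal* is a value of $Z$ of the form $(x_j,u)$;
- an *exit* is a triple $(u,\rho,\sigma)$ such that some value $(v,u)$ has the non-unary attribute $\rho$ in $Z$, and $v$ has the attribute $\sigma$ in $J$, while $u$ does not have $\sigma$ in $F$.

Every value of a zone has a non-unary attribute in it. Hence Lemma 1(e) applies to zones without exits.

**Lemma 4.** *There is one of the following:*

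- *(i) a block of arity at least 3 with at least two ports;*
- *(ii) a block with at least three ports, including an exit;*
- *(iii) a zone for a two-fact guide with at least two ports;*
- *(iv) a block of arity 2 with at least three terminals and no exit.*

*Proof.* Suppose not. Then every block has at most two ports, and at most one if its arity is at least 3. Let $K$ be a component of $J$ with a non-unary atom. We show that $K$ is not wild.

If some block above $K$ has no exit, then $K$ is isomorphic to it. Thus $K$ has no joins, its answer variables are the terminals, and we are done. So assume that all blocks above $K$ have exits. Some variable of $K$ then has a non-unary attribute and a second attribute. These determine a two-fact guide $F$ and a zone $Z$ above $K$.

If $Z$ has no exit, then $K\cong Z$ and $K^{\mathsf f}\cong F$. So $K$ has one join and at most one answer variable. That variable cannot occur in an atom of arity at least 3, since the block of this atom would have a terminal and an exit. Again we are done.

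Finally, let $(u,\rho,\sigma)$ be an exit of $Z$. Write $F=\{f_1,f\}$, where $f$ has $u$ at $\rho$. Attaching $\sigma$ to $u$ adds a fact $f_2$ and gives a folded tree $G$. For $i=1,2$, let $F_i=\{f_i,f\}$, let $u_i$ be the value shared by $f$ and $f_i$, and let $\rho_i$ and $\sigma_i$ be its attributes in these two facts. Put $\xi_i=(u_i,\rho_i,\sigma_i)$. Call a zone for $F_i$ *good* if it has the exit $\xi_{3-i}$. It then has no other port. Note that $Z$ is good.

Let $(v,u')$ be a value of a good zone for $F_1$, and let $\sigma'$ be an attribute of $v$ that $u'$ lacks in $F_1$. Since the exit is unique,
$$u'=u_2,\quad \sigma'=\sigma_2,\quad\text{and }\rho_2\text{ is the only non-unary attribute of }(v,u')\text{ in the zone.}\tag{$*$}$$
The component of $J\times F_2$ through $(v,u')$ is thus a zone. It contains the block for $f$ through $(v,u')$. This block meets a fact above $f_1$, because the first zone is connected and projects onto $F_1$. So the new zone has the exit $\xi_1$ and is good. The same argument applies with 1 and 2 exchanged.

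It follows that the component $Y$ of $J\times G$ containing $Z$ is a union of good zones and satisfies the hypothesis of Lemma 1(e). Hence $K\cong Y$ and $K^{\mathsf f}\cong G$. Good zones have no terminals, so $K$ has no answer variables. By $(*)$ and its symmetric version, $\{f_1,f_2\}$ is not a join. The block for $f$ considered above has the two exits $\xi_1,\xi_2$, so $f$ is binary. Therefore $K$ is tame. ∎

One difficulty remains. In the presence of answer variables, $\mathcal D(T)$ may need several examples. A random sample may contain only some of them, and then a strongly most-general fitting CQ need not exist. Property 1 of the next lemma will allow us to merge them into one.

For examples that map to $e_{q_T}$, the *sum* $e_1\oplus\dots\oplus e_t$ is their disjoint union with corresponding distinguished values identified. It also maps to $e_{q_T}$. For a set $\mathcal T$ of patterns in which every answer variable appears as a mark, $q[\mathcal T]$ is the CQ obtained from their disjoint union by replacing each marked value with its mark.

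**Lemma 5.** *Let $n$ be large, and let $W$ be the set of words in $\{0,1\}^n$ with $\lfloor n/2\rfloor$ ones. There are patterns $T_w$ for $w\in W$, and a set $\mathcal B$ of $O(1)$ patterns in which every answer variable appears as a mark, with the following properties. All these patterns hold in $e_{q_T}$ and have size $O(n^2)$ and width $O(1)$. Moreover, call an example* admissible *if it maps to $e_{q_T}$ and all patterns of $\mathcal B$ hold in it. Then:*

1. *if $T_w$ holds in a sum of admissible examples, it holds in one of them;*
2. *if $w\neq w'$, then $T_w$ fails in the canonical example of $q[\mathcal B\cup\{T_{w'}\}]$.*

For the target $q(x)\text{ :- }R(x,y),A(y),B(y)$, the pattern $T_w$ will be a long $R$-zigzag from $x$ to a value labeled $B$, along which $w$ is written with labels $A$. Any stretch between two labels $A$ can be collapsed, which keeps the width bounded. A match of $T_w$ in $T_{w'}$ has no room to collapse anything.

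*Proof.* We use the first case of Lemma 4 that applies.

**Cases (i)–(iii).** Fix a guide $F$ and a zone $Z$ witnessing the case, choosing $Z$ with a terminal if this is possible for $F$. Choose two ports $\pi_0,\pi_1$ of $Z$ that include as many terminals as possible. If there is a terminal, let $\pi_0$ be one, say $\pi_0=(x_1,u_0)$.

Next choose a value $(v^*,u^*)$ with a non-unary attribute $(R,p)$ in $Z$, and positions $p_0,p_1\neq p$ of $R$, as follows.

- In case (i), take any value and let $p_0\neq p_1$.
- In case (ii), take a value that witnesses an exit $(u^*,(R,p),\tau)$ other than $\pi_0,\pi_1$, and let $p_0=p_1$.
- In case (iii), take a value that has a second attribute $\tau$ in $Z$, and let $p_0=p_1$.

In case (i) there is no $\tau$, and instructions about it are ignored.

A *step* enters a fact at one position and leaves it at another. Fix two walks of positive length in $Z$, one from $\pi_0$ to $(v^*,u^*)$ and one from $(v^*,u^*)$ to $\pi_1$. If a port is an exit $(u,\rho,\sigma)$, this means that the walk starts or ends at a witnessing value and uses the attribute $\rho$ there. The *letter* $b\in\{0,1\}$ is the closed walk at $(v^*,u^*)$ that makes four steps through one $R$-fact, visiting the positions $p,p_b,p,p_0,p$.

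For a word $y$, concatenate the first walk, the letters of $y$, and the second walk. Unfold the result into a path $z_0,\dots,z_\ell$, the *spine*, with a new fact for every step and fresh values at all unused positions. The spine has a *canonical* homomorphism to $F$, which gives each $z_i$ a level. The $|y|+1$ spine values that delimit the letters are the *hubs*. We obtain the pattern $T[y]$ as follows.

- Attach $(R,p)$ and $\tau$ to each hub.
- Attach $\tau$ to the midpoint of each letter 1.
- If $\pi_0$ is a terminal, mark $z_0$ with its answer variable. If it is an exit $(u,\rho,\sigma)$, attach $\sigma$ to $z_0$. Do the same with $\pi_1$ and $z_\ell$.

By construction $T[y]$ holds in $e_{q_T}$. A letter can be collapsed onto the facts attached to one of its hubs. Therefore
$$\text{if }y'\text{ arises from }y\text{ by deleting letters, then }T[y]\to T[y'],\text{ fixing all that is not deleted.}\tag{$\dagger$}$$

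Root $T[y]$ at $z_\ell$. By $(\dagger)$, the branches at the same step of two equal letters are comparable. The other branches have $O(1)$ isomorphism types. Hence the width is $O(1)$. We put
$$T_w=T[(01)^N\,w\,(01)^N].$$

Suppose that $\pi_0$ is a terminal, $i>0$, and $z_i$ has level $u_0$. The *closed prefix* at $z_i$ consists of the spine up to $z_i$ with the facts attached to it, omitting the fact or mark for $\pi_1$, and with both ends marked $x_1$.

Suppose that both ports are terminals and $0<i<\ell$. A *closed suffix* at $z_i$ consists of the spine from $z_i$ on, with the facts attached to it and the mark on $z_\ell$. In addition, $z_i$ is marked with some $x_j$ such that $(x_j,u)\neq\pi_0$, where $u$ is the level of $z_i$.

Let $\mathcal B$ contain all closed prefixes and suffixes of patterns $T[y]$ with $|y|\le 2N+1$ that hold in $e_{q_T}$. For each $x_j$, also include the pattern obtained by attaching one attribute of $x_j$ in $J$ to a value marked $x_j$. If $\pi_0$ is a terminal, use for $x_1$ the attribute at which the spine leaves $z_0$.

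*Claim 1.* A closed prefix or suffix of $T_w$ that holds in $e_{q_T}$ holds in every admissible example.

*Proof of claim.* The two cases are symmetric, so consider a prefix. Let $X_t$ be the set of possible images of the hub after $t$ letters, when the part of $T_w$ up to this hub is matched in $e_{q_T}$. Then $X_0\neq\emptyset$, the set $X_{t+1}$ is determined by $X_t$ and the next letter, and $X_t\subseteq X_{t+1}$ by $(\dagger)$. One of the first $N$ pairs $01$ leaves the set unchanged. The set is then fixed by both letters, so $X_t=X_{2N}$ for all $t\ge2N$.

Now delete from the closed prefix all complete letters after the first $2N$. The result still holds in $e_{q_T}$ and thus belongs to $\mathcal B$. By $(\dagger)$, the original prefix maps to it. This proves the claim.

*Claim 2.* Property 1 holds.

*Proof of claim.* Let $h$ be a match of $T_w$ in a sum $e$ of admissible examples. Compose $h$ with $e\to e_{q_T}$ and pair it with the levels. This sends the spine into a zone $Z'$ for $F$, and if $h(z_i)$ is distinguished, then $z_i$ is sent to a terminal. We use that a fact containing an undistinguished value lies in the summand of that value.

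If both ports are exits, then $Z'$ witnesses the same case as $Z$. By the choice of $Z$, it has no terminal. So no $h(z_i)$ is distinguished, and the whole match lies in one summand.

Otherwise $Z'=Z$. Let $i$ be the last index sent to $\pi_0$. If $\pi_0$ is the only terminal, no later $h(z_j)$ is distinguished. All facts outside the closed prefix at $z_i$ are then matched in one summand. The closed prefix holds in $e$, hence in $e_{q_T}$, and hence in that summand by Claim 1. The two matches agree on $z_i$ and combine to a match of $T_w$.

If both ports are terminals, then $i<\ell$. Let $i'>i$ be least with $h(z_{i'})$ distinguished. The facts strictly between $z_i$ and $z_{i'}$ are matched in one summand. Claim 1 supplies the closed prefix at $z_i$ and the closed suffix at $z_{i'}$ in the same summand. In these arguments no prefix is needed if $i=0$, and no suffix if $i'=\ell$. This proves the claim.

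*Claim 3.* Let $e$ be the canonical example of $q[\mathcal B\cup\{T_{w'}\}]$. Every match $h$ of $T_w$ in $e$ sends each $z_i$ to the corresponding spine value $z_i'$ of $T_{w'}$.

*Proof of claim.* Suppose first that $\pi_1$ is an exit. For each exit $(u,\rho,\sigma)$ used in the construction, attach $\sigma$ to $u$ in $F$, once for each pair $(u,\sigma)$. This gives a folded tree $G$, and the canonical maps extend to homomorphisms from $T_w$ and $T_{w'}$ onto $G$.

If $\pi_0$ is an exit too, then $h$ goes into $T_{w'}$, because the other components of $e$ have no value with two attributes. By Lemma 1(c), $h$ preserves levels. If $\pi_0$ is a terminal, then the canonical maps combine to a homomorphism from the component of $x_1$ in $e$ to $G$. By Lemma 1(a), $h$ again preserves levels.

For $\pi_1=(u,\rho,\sigma)$, the only value of level $u$ in this component with both attributes $\rho$ and $\sigma$ is $z'_\ell$. The same holds for $\pi_0$ and $z_0'$ if $\pi_0$ is an exit. Thus $h$ sends ends to ends. The only path between $z_0'$ and $z_\ell'$ is the spine, which has $\ell$ steps, and the claim follows.

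Suppose now that both ports are terminals. Pairing $h$ with the levels gives a walk of $\ell$ steps in $e\times F$ from $\pi_0$ to $\pi_1$. Consider its part from the last visit to $\pi_0$ to the next value $\pi$ whose first coordinate is an answer variable. Then $\pi\neq\pi_0$, and this part runs inside a single pattern $Q\in\mathcal B\cup\{T_{w'}\}$, from a marked value to a marked value. By Lemma 1(d), these are two different values of $Q$. They are thus the ends of its spine, and there is a homomorphism $g$ from this spine to $F$ under which the ends become $\pi_0$ and $\pi$.

We show that $g$ is the canonical map. If the latter is onto $F$, this is Lemma 1(c). Otherwise we are in case (iii), and the spine of $Q$ maps onto a single fact $f$ of $F$. As $Q$ holds in $e_{q_T}$, its ends give terminals of one block for $f$. They are distinct, because $g$ factors through the folding $f$ and $\pi\neq\pi_0$. The block also has an exit. For otherwise it would be isomorphic to the component of $x_1$ in $J$, in which $v^*$ has two attributes. So case (ii) applies, contrary to our choice of the first applicable case.

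With its canonical levels, $Q$ therefore has $\pi_0$ at exactly one end. Closed prefixes have it at both ends and closed suffixes at neither. Hence $Q=T_{w'}$, and crossing it uses all $\ell$ steps. This proves the claim.

Property 2 follows from Claim 3. In case (i), the attributes along the spine determine the word. In cases (ii) and (iii), the midpoint of a letter has the attribute $\tau$ exactly if the letter is 1. So every 1 of $w$ is a 1 of $w'$, and thus $w=w'$.

**Case (iv).** By Lemma 1(e), some component $K$ of $J$ is a bipartite graph of $R$-atoms, all directed from one side to the other. It has answer variables $x_1,\dots,x_r$ with $r\ge3$, and we may assume that $x_1$ and $x_2$ lie on the same side. In an example that maps to $e_{q_T}$, the part above $K$ is a bipartite graph of the same kind. A zigzag of length $d$ whose ends are on the appropriate sides expresses that two values have distance at most $d$.

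Let $M=20n$ and $\ell=2M-2$. For $3\le j\le r$, let $d_j\in\{M,M+1\}$ have the parity of $\operatorname{dist}_K(x_1,x_j)$, and let $d_j'=2M-d_j$. Let $\mathcal B$ contain one-fact patterns as above for the answer variables outside $K$, and the zigzags that express
$$\operatorname{dist}(a_1,a_j)\le d_j,\qquad \operatorname{dist}(a_2,a_j)\le d_j',\qquad \operatorname{dist}(a_3,a_j)\le\operatorname{dist}_K(x_3,x_j),\tag{$\ddagger$}$$
the last one only for $j>3$.

Let $L\in\{5n,5n+1\}$ have the parity of $d_3$. A *leg* is a zigzag of length $L$ whose far end is marked $x_3$. The pattern $T_w$ has as its spine a zigzag $z_0,\dots,z_\ell$ with ends marked $x_1$ and $x_2$. It has a leg at $z_{M+4t}$ for $0\le t\le n$, and a leg at $z_{M+4t-2}$ whenever $w_t=1$.

For large $n$, all these patterns hold in $e_{q_T}$. The branches along a zigzag without legs form two chains, according to parity. The stretch from $z_{M+4t}$ to $z_{M+4t+4}$ can be collapsed onto the leg at either end, as in $(\dagger)$. So the widths are $O(1)$.

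For Property 2, consider $q[\mathcal B\cup\{T_{w'}\}]$. The set $\{x_3,\dots,x_r\}$ has distance at least $M$ from $x_1$ and at least $M-1$ from $x_2$. Hence the spine of $T_{w'}$ is the only walk of length $\ell$ from $x_1$ to $x_2$. A spine value without a leg has distance more than $L$ from $x_3$. So a match of $T_w$ forces every 1 of $w$ to be a 1 of $w'$.

For Property 1, let $T_w$ fail in the admissible examples $e_1,\dots,e_t$. In each of them, $(\ddagger)$ holds with equality. For the third inequality, this is because the example maps to $e_{q_T}$. If one of the first two were strict, it would be so by at least 2, by parity. There would then be a walk of length $\ell$ from $a_1$ to $a_2$ that visits $a_j$ at a time within 2 of $M$. At all times from $M$ to $M+4n$, this walk is within distance $4n+2+N\le L$ of $a_3$, so $T_w$ would hold.

Equality in $(\ddagger)$ also holds in the sum. This is again clear for the third inequality. A path from $a_1$ to its first value in $\{a_3,\dots,a_r\}$ either stays in one summand or passes through $a_2$, so its length is at least $\min(M,\,2+(M-1))=M$. Similarly, such a path from $a_2$ has length at least $M-1$. Parity now gives the first two equalities. Consequently, every value has the same distance from $a_3$ in the sum as in its summand.

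Suppose that $T_w$ has a match in the sum. Since $d_j+d_j'>\ell$, its spine avoids $a_3,\dots,a_r$. From its last visit to $a_1$, at time $i$ say, to its next visit to $a_2$, it therefore stays in one summand. Replace the first $i$ steps by walking $i/2$ steps along a shortest path from $a_1$ to $a_3$ in this summand, and back. This is possible since $i/2\le M-1$, and by the triangle inequality it does not increase the distance from $a_3$ at any time. Treat the final closed walk at $a_2$ in the same way. Then $T_w$ holds in this summand, a contradiction. ∎

For $w\in W$, let $D_w$ be the sum of the admissible members of $\mathcal D(T_w)$. There is at least one by Property 2 and Lemma 3. The example $D_w$ is admissible and has size polynomial in $n$. By Property 1, $T_w$ fails in it. Together with Lemma 3 this gives
$$\text{for admissible }e:\quad T_w\text{ fails in }e\iff e\to D_w.\tag{1}$$
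For $S\subseteq W$, let $q_S=q[\mathcal B\cup\{T_w\mid w\in S\}]$. By Property 2 and (1), $T_{w'}$ holds in $D_w$ for all $w'\neq w$. Hence
$$q_S\text{ accepts }D_w\iff w\notin S.\tag{2}$$
The remaining argument follows the proof of Theorem 4 in [5].

**Theorem 2.** *Let $q_T$ be wild. Every strongly or weakly most-general fitting algorithm has exponential sample size on $q_T$, over every schema that contains the symbols of $q_T$.*

*Proof.* Let $\mathcal E$ consist of $e_{q_T}$ and the members of $\mathcal D(T)$ for $T\in\mathcal B$. Since all our patterns hold in $e_{q_T}$, the latter examples and all $D_w$ are negative for $q_T$. Let $P$ spread mass $\frac12$ uniformly over $\mathcal E$ and mass $\frac12$ uniformly over the $D_w$.

Draw $\lfloor|W|/2\rfloor$ examples. As $|W|\ge 2^n/(n+1)$ and $|\mathcal E|$ is polynomial in $n$, the sample contains all of $\mathcal E$ with probability tending to 1. Assume that it does, and let $S$ be the set of $w$ for which $D_w$ was drawn.

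The CQ $q_S$ fits the sample. Let $q$ be any fitting CQ. Then $e_q\to e_{q_T}$, and $e_q$ maps to no negative example. By Lemma 3, $e_q$ is admissible, and by (1), $T_w$ holds in $e_q$ for all $w\in S$. Thus $q\subseteq q_S$.

So $q_S$ is strongly most-general, and the algorithm returns an equivalent CQ. By (2), this CQ accepts every $D_w$ that was not drawn, and its error is at least $\frac14$. We obtain $m(\frac15,\frac12,s)>\lfloor|W|/2\rfloor$ whenever $s$ exceeds a fixed polynomial in $n$, which is an exponential lower bound. ∎

## 5 Weakly Most-General Fittings Preclude Sample-Efficient PAC Learning of Tame Targets

A weakly most-general fitting CQ need not be a generalization of the target. For a tame target, we can arrange that every fitting generalization can be weakened further by lengthening a zigzag. The algorithm is then forced to explain the labels by an irrelevant part of the data. As in [2, 5], the examples may use relation symbols that do not occur in the target.

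**Theorem 3.** *Let $q_T$ be tame. Every weakly most-general fitting algorithm has exponential sample size on $q_T$ over the schema of $q_T$ extended by one binary symbol.*

*Proof.* Let $H$ be the directed path with four edges over the new symbol. As a Boolean CQ it is wild, so Section 4 provides $W$, examples $D_w$ and Boolean CQs $q_S$ for it. There are no answer variables, so $\mathcal B=\emptyset$. By (1), a generalization of $H$ rejects all $D_w$ with $w\in S$ if and only if it is contained in $q_S$.

Let $\mathcal N$ contain the canonical example of one CQ from each equivalence class of simple generalizations of $q_T$. This set is nonempty, and it is finite by Lemma 2(a). Every tame CQ rejects all its members, since generalizations of simple CQs are simple.

Write $\uplus$ for disjoint union. Let $P$ give mass $\frac12$ to the positive example $e_{q_T}\uplus H$ and spread the rest uniformly over the negative examples $e\uplus D_w$ with $e\in\mathcal N$ and $w\in W$. Draw $\lfloor|W|/2\rfloor$ examples. With probability tending to 1 the positive example is among them, and we assume this.

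Every fitting CQ $q$ then splits as $q_1\wedge q_2$, with disjoint variables, where $q_1$ generalizes $q_T$ and $q_2$ generalizes $H$. It accepts $e\uplus D_w$ if and only if $q_1$ accepts $e$ and $q_2$ accepts $D_w$. There are two cases.

If $q_1$ is tame, Lemma 2(c) gives a strictly more general tame CQ. That CQ fits the sample on its own, so $q$ is not weakly most-general.

If $q_1$ is simple, let $S(q_1)$ be the set of $w$ such that $e\uplus D_w$ was drawn for some $e$ accepted by $q_1$. Put
$$\widehat q_1=q_1\wedge q_{S(q_1)}.$$
Then $q\subseteq\widehat q_1$. Moreover, $\widehat q_1$ fits the sample for every simple generalization $q_1$ of $q_T$.

It follows that every weakly most-general fitting CQ is equivalent to one of the finitely many $\widehat q_1$. Conversely, take a maximal one among the $\widehat q_1$. Any fitting generalization of it has a simple first part and is thus contained in one of these CQs. So it is weakly most-general, and the algorithm must return a CQ equivalent to some $\widehat q_1$.

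The CQ $q_1$ accepts some $e\in\mathcal N$, namely the one that represents it. By (2), $\widehat q_1$ accepts $e\uplus D_w$ for each of the at least $|W|/2$ words $w$ that do not occur in the sample. Its error is therefore at least $1/(4|\mathcal N|)$. With $\epsilon=1/(5|\mathcal N|)$, which depends only on $q_T$, we conclude as in Theorem 2. ∎

## References

1. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36(4):929–965, 1989.
2. B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. On the non-efficient PAC learnability of conjunctive queries. *Inf. Process. Lett.*, 183:106431, 2024.
3. B. ten Cate, V. Dalmau, M. Funk, and C. Lutz. Extremal fitting problems for conjunctive queries. In *Proc. of PODS*, 2023.
4. B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. SAT-based PAC learning of description logic concepts. In *Proc. of IJCAI*, pages 3347–3355, 2023.
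5. B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. Extremal fitting CQs do not generalize. arXiv:2312.03407, 2023.
6. V. Dalmau, A. Krokhin, and J. Opršal. Functors on relational structures which admit both left and right adjoints. arXiv:2302.13657, 2023.
7. P. L. Erdős, D. Pálvölgyi, C. Tardif, and G. Tardos. Regular families of forests, antichains and duality pairs of relational structures. arXiv:1207.4402, 2012.
8. S. Guzmán-Pro and C. Hernández-Cruz. Duality pairs and homomorphisms to oriented and unoriented cycles. arXiv:2003.05605, 2020.
9. J. Hubička, J. Nešetřil, P. Oviedo, and O. Serra. On the homomorphism order of oriented paths and trees. arXiv:2201.09365, 2022.
10. J. Nešetřil and C. Tardif. Short answers to exponentially long questions: extremal aspects of homomorphism duality. *SIAM J. Discrete Math.*, 19(4):914–920, 2005.
11. J. R. Stallings. Topology of finite graphs. *Invent. Math.*, 71:551–565, 1983.
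12. L. G. Valiant. A theory of the learnable. *Commun. ACM*, 27:1134–1142, 1984.
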